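# Quasi-Likelihood Estimation with Adaptive Prices and the Critical Moment of a Demand Model

Claude

*Autonomous unpublished manuscript*

A seller of several products fits a parametric demand model by maximum quasi-likelihood. Prices depend on past sales, and the demand noise has only $\gamma\ge2$ moments. We ask how much price dispersion the estimator needs. In linear models, a theorem of Lai and Wei says that anything more than $\log t$ is enough when $\gamma>2$.

We answer the question for every bounded parametric model that is Hölder continuous in its parameter. Each such model has a *critical moment* $q\ge2$, defined without reference to probability. If $\gamma>q$, the cumulative squared error of the fitted demand is $O(\log t)$ under every policy. If $\gamma<q$, its worst-case growth exponent is exactly $(q-\gamma)/(\gamma(q-1))$. We also give matching finite-time tail bounds. Infinitely smooth models have $q=2$, whereas a demand curve with one unknown kink has $q=3$. For generalized linear demand with non-canonical links, we obtain the mean square rate of the linear model for all roots of the quasi-score in the parameter set, assuming only two moments. This settles a problem of den Boer and lowers the regret bound of his policy from $O(T^{2/3})$ to $O(\sqrt{T\log T})$.

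*Keywords:* dynamic pricing; quasi-likelihood; adaptive design; heavy tails; strong consistency

*MSC subject classification:* Primary: 62J02; secondary: 62L05, 90B60

## 1. Introduction

A seller who learns demand from sales data pays for every price experiment, and therefore wants to experiment no more than estimation requires. If only the mean and variance of demand are modeled, the standard method is maximum quasi-likelihood estimation (MQLE), of which least squares is a special case. Its analysis is difficult because prices depend on earlier noise, and because the noise may be heavy-tailed.

For linear models, Lai and Wei [15] showed that the squared estimation error is almost surely $O(\log t/\lambda_{\min}(t))$ if the design is bounded and the noise has more than two moments. Here $\lambda_{\min}(t)$ is the smallest eigenvalue of the design matrix. Chen et al. [4] extended this to canonical link functions. For nonlinear least squares, the conditions of Lai [14] and Skouras [19] generally require dispersion beyond $\sqrt t$. Pronzato [17] needs much less, but assumes a finite design space.

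The same $\sqrt t$ barrier appears for non-canonical links, where the bounds of Yin et al. [22] and den Boer and Zwart [6] contain a term of order $t/\lambda_{\min}(t)^2$. Chang [3] stated a bound without this term, but his proof has an error [6, Remark 1]. Because of it, den Boer [5] obtains regret $O(T^{2/3})$ for multi-product pricing with general links, against $O(\sqrt{T\log T})$ with canonical links. He asks whether the term is really present [5, §5.2].

Behind this lies a broader question: *in which models can heavy tails hurt quasi-likelihood estimation, and by how much?* We show that the answer is governed by one deterministic quantity. It measures how often a parameter that fits all earlier prices can be wrong at the next one. Our results are the following.

- The quantity gives the worst-case tail probability of the estimation error up to constant factors, model by model (Theorem 1).
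- It defines a critical moment $q$. Above $q$, the Lai–Wei theorem holds. Below $q$ it fails, with an exactly determined exponent, even for deterministic prices and independent noise with correctly specified variance (Theorem 2).
- With $n$ products, $d$ parameters and smoothness $s$, the largest possible value of $q$ is $2+\min(n,d)/s$ (Proposition 1 and §6.2).
- For generalized linear demand, the term $t/\lambda_{\min}(t)^2$ can be deleted, and no moment beyond the second is needed (Theorems 3 and 4).

Section 2 describes the model, and §3 defines the critical moment. Section 4 states the results. Section 5 discusses their limits and their relation to other work. Section 6 gives two examples, and §7 contains the proofs.

## 2. Model, assumptions, and estimation method

### 2.1. Model and notation

In period $t\in\mathbb N$ the seller charges a price vector $p(t)$ from a compact set $\mathcal P\subset\mathbb R^n$ and observes the demand vector

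$$D(t)=f(p(t),\theta^{(0)})+e_t. \tag{1}$$

The unknown parameter $\theta^{(0)}$ lies in a compact set $\Theta\subset\mathbb R^d$. The function $f:\mathcal P\times\Theta\to\mathbb R^n$ is continuous, and Hölder continuous in $\theta$ uniformly in $p$.

The noise is adapted to a filtration $(\mathcal F_t)$, and a *policy* is any price sequence with $p(t)$ measurable with respect to $\mathcal F_{t-1}$. Writing $\mathbb E_{t}=\mathbb E[\,\cdot\mid\mathcal F_t]$, we assume that for some $\gamma\ge2$ and $\sigma>0$,

$$\mathbb E_{t-1}e_t=0,\qquad \mathbb E_{t-1}\|e_t\|^\gamma\le\sigma^\gamma\quad\text{a.s.} \tag{2}$$

Put $g(p,\theta)=f(p,\theta)-f(p,\theta^{(0)})$. We exclude $g\equiv0$ and choose the unit of demand so that $\max\|g\|=1$. Define

$$\Delta_t(\theta)=\sum_{i=1}^t\|g(p(i),\theta)\|^2,\qquad \Lambda_t(\rho)=\inf\{\Delta_t(\theta):\theta\in\Theta,\ \|\theta-\theta^{(0)}\|\ge\rho\}.$$

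Thus $\Delta_t(\theta)\le t$ is the cumulative squared error of $\theta$. The *price dispersion* $\Lambda_t(\rho)$ is the nonlinear counterpart of $\rho^2\lambda_{\min}(t)$.

The model is *generalized linear* if $\theta=\beta=(\beta_1,\dots,\beta_n)$ with $\beta_k\in\mathbb R^{n+1}$, and

$$f_k(p,\beta)=h_k(\mathbf p^\top\beta_k),\qquad \mathbf p=(1,p).$$

Here $h_k$ is twice continuously differentiable, with $\dot h_k>0$, on a compact interval containing all values $\mathbf p^\top\beta_k$. The design matrix is $P(t)=\sum_{i\le t}\mathbf p(i)\mathbf p(i)^\top$, with smallest eigenvalue $\lambda_{\min}(t)$.

**Notation.** The positive constants $c,C$ may change from line to line. In the finite-time bounds of §§4.1, 4.2 and 4.4 they do not depend on the policy, and they depend on the noise only through $\gamma$ and $\sigma$. A family of functions is *bounded in $C^s$* if its members extend to a common cube on which their derivatives up to order $k=\lceil s\rceil-1$ are uniformly bounded, and those of order $k$ are uniformly Hölder with exponent $s-k$. Thus $s=1$ means Lipschitz.

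### 2.2. Discussion of model assumptions

The model includes the generalized linear demand of [5], multinomial and nested logit demand, and piecewise linear demand. Noise may be correlated across products, and its distribution may depend on the whole history. The assumptions that matter most are the boundedness of $f$ and the finite dimension of $\Theta$. Except in §4.3, the vectors $p(t)$ may be the design points of any sequential experiment.

### 2.3. Estimation of unknown parameters

The seller specifies variance functions $v_k$. These are Lipschitz and satisfy $0<\underline v\le v_k\le\bar v$ on an interval containing the range of $f_k$. They need not be correct. The MQLE $\hat\theta(t)$ is any measurable maximizer over $\Theta$ of Wedderburn's [20] quasi-log-likelihood

$$Q_t(\theta)=\sum_{i\le t}\sum_{k=1}^n\int^{f_k(p(i),\theta)}\frac{D_k(i)-u}{v_k(u)}\,du,$$

where the lower limits of integration are fixed arbitrarily. The choice $v_k\equiv1$ gives least squares.

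Let $\xi_k(p,\theta)=\int_{f_k(p,\theta^{(0)})}^{f_k(p,\theta)}du/v_k(u)$. Substituting (1) gives

$$G_t(\theta):=Q_t(\theta)-Q_t(\theta^{(0)})=\sum_{i\le t}e_i^\top\xi(p(i),\theta)-B_t(\theta), \tag{3}$$

where

$$\frac{\|g\|}{\bar v}\le\|\xi\|\le\frac{\|g\|}{\underline v},\qquad \frac{\Delta_t}{2\bar v}\le B_t\le\frac{\Delta_t}{2\underline v}. \tag{4}$$

Our upper bounds apply to $\bar\Delta_t=\max\{\Delta_t(\theta):G_t(\theta)\ge0\}$, which is at least $\Delta_t(\hat\theta(t))$. Our lower bounds apply to every maximizer.

## 3. The critical moment

A large demand shock misleads the estimator if some parameter can follow the shock while still fitting the earlier data. The next definition counts such opportunities.

Call a finite sequence $(p^j,\theta^j)$ in $\mathcal P\times\Theta$ *elusive* if

$$\sum_{i<j}\|g(p^i,\theta^j)\|^2\le1\quad\text{for every }j.$$

Its *gaps* are $a_j=\|g(p^j,\theta^j)\|$. This is a variant of the sequences that define the eluder dimension of Russo and Van Roy [18]. For real $m>0$, define

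$$W_\gamma(m)=\max\Big\{\sum_ja_j^\gamma:\ \text{elusive sequences of length at most }\lceil m\rceil\Big\},$$

and let $W_\gamma(\infty)=\sup_mW_\gamma(m)$. We have $W_\gamma\ge1$. Subsequences of elusive sequences are elusive, so $W_\gamma(km)\le kW_\gamma(m)$ for $k\in\mathbb N$.

Let $N(a)$ be the supremum of the lengths of elusive sequences whose gaps are all at least $a$. The *critical moment* of the model at $\theta^{(0)}$ is

$$q=\max\Big\{2,\ \limsup_{a\downarrow0}\frac{\log N(a)}{\log(1/a)}\Big\}.$$

**Proposition 1 (Values of the critical moment).**

(i) *If $\{f(p,\cdot):p\in\mathcal P\}$ is bounded in $C^s$, then $q\le2+d/s$. In particular, $q$ is always finite.*

(ii) *If $\{f(\cdot,\theta):\theta\in\Theta\}$ is bounded in $C^s$, then $q\le2+n/s$.*

(iii) *Every generalized linear model has $q=2$.*

Hence $q=2$ if demand is infinitely smooth in either the prices or the parameters.

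**Proposition 2 (Growth of $W_\gamma$).** *We have $W_\gamma(\infty)<\infty$ for $\gamma>q$, and $W_\gamma(\infty)=\infty$ for $2\le\gamma<q$. If $2\le\gamma\le q<q'$, then $W_\gamma(m)\le Cm^{1-\gamma/q'}$ for $m\ge1$.*

## 4. Bounds on the estimation error and the regret

### 4.1. General demand models

Let $\Pi(T,x)$ be the supremum of

$$\mathbb P\Big(\max_{t\le T}\Delta_t(\hat\theta(t))\ge x\Big)$$

over all policies and all noise processes satisfying (2). The model itself is held fixed.

**Theorem 1 (Matching tail bounds).** *For every model there are $c,C>0$ with the following properties. Let $T\ge2$, $x\ge1$ and $K=W_\gamma(T/x)^{1/(\gamma-1)}$.*

(i) *If $x\le cT$, then*

$$\Pi(T,x)\ge c\min\{1,\ x^{1-\gamma}W_\gamma(T/x)\}.$$

(ii) *If $x\ge CK\log T/\log(2K)$, then*

$$\Pi(T,x)\le C\min\{1,\ x^{1-\gamma}W_\gamma(T/x)\}.$$

*Part (ii) also holds with $\bar\Delta_t$ in place of $\Delta_t(\hat\theta(t))$.*

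If $W_\gamma$ is bounded, the condition in (ii) reads $x\ge C\log T$. If $K\ge T^\epsilon$ for a fixed $\epsilon>0$, it can be dropped, because it then fails only where the bound is of order one.

The next theorem describes the almost sure behavior. For $2\le\gamma\le q$, put

$$\kappa=\frac{q-\gamma}{\gamma(q-1)}.$$

**Theorem 2 (Transition at the critical moment).**

(i) *Suppose $W_\gamma(\infty)<\infty$, as is the case when $\gamma>q$. Then under every policy,*

$$\bar\Delta_t=O(\log t)\ \text{ a.s.},\qquad \mathbb E\max_{t\le T}\bar\Delta_t=O(\log T).$$

(ii) *If $2\le\gamma\le q$, then under every policy $\bar\Delta_t=O(t^\alpha)$ a.s., for every $\alpha>\kappa$.*

(iii) *Let $2\le\gamma<q$ and $0<\alpha<\kappa$. In place of (2), suppose that*

$$e_{kt}=v_k(f_k(p(t),\theta^{(0)}))^{1/2}Z_{kt},$$

*where the $Z_{kt}$ are independent copies of a symmetric variable $Z$ with finite variance and $\mathbb P(|Z|>z)=z^{-\gamma+o(1)}$. Then there is a deterministic price sequence for which*

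$$\limsup_{t\to\infty}\ t^{-\alpha}\Delta_t(\hat\theta(t))=\infty\quad\text{a.s.}$$

*The prices may be prescribed in advance on any set $I\subset\mathbb N$ with $|I\cap[1,t]|=O(t^\alpha)$.*

Part (iii) includes laws with $\mathbb E|Z|^\gamma<\infty$, such as those with tails of order $z^{-\gamma}(\log z)^{-2}$. The exponent $\kappa$ is therefore exact for every model.

**Corollary 1 (Strong consistency).**

(i) *If $\gamma>q$, then $\hat\theta(t)\to\theta^{(0)}$ a.s. on the event that $\Lambda_t(\rho)/\log t\to\infty$ for all $\rho>0$. If $\gamma\le q$, the same holds with $t^\alpha$ in place of $\log t$, for any $\alpha>\kappa$.*

(ii) *In the situation of Theorem 2(iii), suppose the restriction of the model to a compact neighborhood $\Theta'$ of $\theta^{(0)}$ in $\Theta$ has critical moment 2. Then a.s. $\hat\theta(t)\notin\Theta'$ infinitely often.*

### 4.2. General link functions

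In generalized linear models one usually solves the quasi-score equations

$$l_{kt}(\beta_k)=\sum_{i\le t}\phi_k(\mathbf p(i)^\top\beta_k)\,\mathbf p(i)\big(D_k(i)-h_k(\mathbf p(i)^\top\beta_k)\big)=0,\qquad \phi_k=\frac{\dot h_k}{v_k\circ h_k}.$$

For non-canonical links these may have several roots. We treat all of them at once through

$$\mathcal R_t=\Big\{\beta\in\Theta:\sum_k(\beta_k-\beta_k^{(0)})^\top l_{kt}(\beta_k)\ge0\Big\}.$$

This set contains every root in $\Theta$. If $\Theta$ is convex, it also contains every local maximizer of $Q_t$ on $\Theta$. Put

$$\mathcal E_t=\max_{\beta\in\mathcal R_t}\sum_k(\beta_k-\beta_k^{(0)})^\top P(t)(\beta_k-\beta_k^{(0)}).$$

**Theorem 3 (Convergence rates for general links).** *Consider a generalized linear model, any policy, and $T\ge2$.*

(i) *If (2) holds with $\gamma=2$, then $\mathbb E\mathcal E_T\le C\log T$, and $\mathbb P(\max_{t\le T}\mathcal E_t\ge x)\le C\log(T)/x$ for all $x>0$.*

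(ii) *If $\gamma>2$, then $\mathcal E_t=O(\log t)$ a.s., and $\mathbb P(\max_{t\le T}\mathcal E_t\ge x)\le Cx^{1-\gamma}$ for $x\ge C\log T$.*

In particular, suppose $\lambda_{\min}(t)\ge L(t)>0$ a.s. for $t\ge t_0$, with $L$ and $t_0$ nonrandom. Then

$$\mathbb E\max_{\beta\in\mathcal R_t}\|\beta-\beta^{(0)}\|^2=O\Big(\frac{\log t}{L(t)}\Big). \tag{5}$$

The corresponding bound in [5, Proposition 3] is $O(\log t/L(t)+t/L(t)^2)$. It concerns one suitably chosen root, and requires $L(t)\ge ct^\alpha$ with $\alpha>1/2$.

Now let $\Theta$ be convex, and suppose its interior contains the closed ball $\mathcal B_\rho$ of radius $\rho$ around $\beta^{(0)}$. Define $T_\rho=\sup\{t:\mathcal R_t\not\subset\mathcal B_\rho\}$, with $\sup\emptyset=0$. For $t>T_\rho$ the maximizer of $Q_t$ is interior. Hence a root exists, and all roots in $\Theta$ lie in $\mathcal B_\rho$.

**Corollary 2 (Last times).** *If $\lambda_{\min}(t)\ge ct^\alpha$ a.s. for $t\ge t_0$, where $0<\alpha\le1$, then $\mathbb ET_\rho^\eta<\infty$ for all $0<\eta<\alpha(\gamma-1)$.*

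### 4.3. Bounds on the regret

Let $r(p,\theta)=p^\top f(p,\theta)$. Let $p^*(\theta)$ be a measurable maximizer over $\mathcal P$, and put $p_{\rm opt}=p^*(\theta^{(0)})$. Define

$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(r(p_{\rm opt},\theta^{(0)})-r(p(t),\theta^{(0)})\big).$$

In this subsection $\mathcal P$ and $\Theta$ are convex, $f$ is twice continuously differentiable, and

$$r(p_{\rm opt},\theta^{(0)})-r(p,\theta^{(0)})\ge c\|p-p_{\rm opt}\|^2\quad(p\in\mathcal P). \tag{6}$$

Condition (6) holds if the optimum is unique and interior with negative definite Hessian, as in [5]. It also holds if the revenue is strongly concave.

**Theorem 4.** *Let $L(t)=\sqrt{t\log t}$. Then $\mathrm{Regret}(T)=O(\sqrt{T\log T})$ in each of the following cases.*

(i) *The model is generalized linear, $\gamma\ge2$, and $p_{\rm opt}$ is interior. The policy uses estimates $\hat\beta(t)$ that lie in $\mathcal R_t$ for $t>T_\rho$. For some constants $t_0$ and $C_0\ge1$, almost surely for all $T\ge t_0$,*

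$$\lambda_{\min}(T)\ge L(T)/C_0,\qquad \sum_{C_0(1+T_\rho)<t\le T}\|p(t)-p^*(\hat\beta(t-1))\|^2\le C_0L(T).$$

(ii) *Either $\gamma>q$, or the model is generalized linear. There are test prices $\pi_1,\dots,\pi_J$ with $\sum_j\|g(\pi_j,\theta)\|^2\ge c\|\theta-\theta^{(0)}\|^2$ on $\Theta$. On a deterministic schedule, the policy charges each of them a number of times of order $L(t)$ in the first $t$ periods. In all other periods it charges $p^*(\hat\theta(t-1))$.*

The two inequalities in (i) are those established for the policy $\Phi_{L_1}$ in [5, Proposition 2 and Equation (30)], with $\rho$ small and roots sought in $\Theta$. The arguments there are pathwise and use neither canonical links nor noise moments. Thus $\Phi_{L_1}$ with $L_1=cL$, for any $c>0$, has regret $O(\sqrt{T\log T})$ for general links and bounded variance.

Case (ii) allows $p_{\rm opt}$ to lie on the boundary of $\mathcal P$. For that situation, [5, §5.8] gives $O(T^{5/6})$ for $\Phi_{L_1}$ with general links.

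### 4.4. Auxiliary results

For $y\ge1$, define the predictable envelope

$$w_t(y)=\max\{\|g(p(t),\theta)\|:\theta\in\Theta,\ \Delta_{t-1}(\theta)\le y\}.$$

**Lemma 1.** *For every price sequence and every $\gamma\ge2$, $\sum_{t\le T}w_t(y)^\gamma\le3yW_\gamma(T/y)$.*

**Lemma 2 (Maximal inequality).** *Let $\mu\in\{1,2\}$. Let $\psi:\mathcal P\times\Theta\to\mathbb R^n$ be continuous, and Hölder in $\theta$ uniformly in $p$, with $\|\psi\|\le\|g\|^\mu$. Put $M_t(\theta)=\sum_{i\le t}e_i^\top\psi(p(i),\theta)$. For every $\delta>0$ there is a $C$ such that the following hold for all $T\ge2$ and $K\ge1$.*

(i) *Suppose $y\ge1$, $z\ge\delta y$, $\delta yW_{\mu\gamma}(T/y)\le zK^{\gamma-1}$ and $z\ge CK\log T/\log(2K)$. Then*

$$\mathbb P\big(\exists\,t\le T,\ \theta\in\Theta:\ \Delta_t(\theta)\le y,\ M_t(\theta)\ge z\big)\le C(K/z)^{\gamma-1}.$$

(ii) *Suppose $x\ge1$, $W_{\mu\gamma}(T/x)\le K^{\gamma-1}$ and $x\ge CK\log T/\log(2K)$. Then*

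$$\mathbb P\big(\exists\,t\le T,\ \theta\in\Theta:\ M_t(\theta)\ge\delta\max\{x,\Delta_t(\theta)\}\big)\le C(K/x)^{\gamma-1}.$$

The last lemma is a form of the determinant argument of Lai and Wei [15].

**Lemma 3.** *Let $u_j,z_j\in\mathbb R^k$, $j\le m$, have norm at most $A$, and suppose $\sum_{i<j}(u_i^\top z_j)^2\le A^2$ for all $j$. Then $\sum_j(u_j^\top z_j)^2\le C\log(1+m)$, where $C$ depends only on $A$ and $k$.*

## 5. Discussion

### 5.1. Quality of the bounds

The logarithm in Theorems 2(i) and 3(ii) cannot be removed in general. Lai and Wei [15, Example 1] give a linear model in which least squares is inconsistent although $\lambda_{\min}(t)$ has order $\log t$. We do not determine which individual models allow a smaller rate.

Theorem 1 leaves undecided a range of $x$ between $K$ and $CK\log T/\log(2K)$. Accordingly, if $\gamma=q$ and $W_q(\infty)=\infty$, we obtain the almost sure exponent, which is zero, but not the exact order.

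The lower bounds concern the MQLE, not all estimators. They use symmetric noise, so demand may be negative, as it may under the normal model.

Regret close to $\sqrt T$ is familiar for other policies and noise assumptions [2, 12], and the schedule in Theorem 4(ii) is of the kind used by Broder and Rusmevichientong [2]. Theorem 4 shows that this rate is achieved under heavy tails by the ordinary MQLE computed from all the data.

### 5.2. Comparison with related work

For independent and identically distributed observations, Han and Wellner [10] and Kuchibhotla and Patra [13] study how many moments least squares needs. Our combination of a local envelope with truncation and peeling follows [13]. Jacob [11] studies consistency of conditional least squares under divergent dispersion. The example of Lai and Wei and those in §6 show that divergence and bounded conditional variances alone do not suffice.

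Closest in technique is Li's recent work on adaptive control [16]. It bounds least-squares residuals of nonlinear systems under finite conditional moments, using a local decomposition into cells and moment bounds for the residuals. Our upper bounds for smooth models are of the same nature and may overlap with it. We claim no priority for that type of argument.

To our knowledge, the new results are the matching bounds for each individual model, the resulting exact threshold and exponent, and the two-moment theorem for all roots under general links.

### 5.3. Connection to bandit problems

For sub-Gaussian noise, a covering argument gives $\Delta_t(\hat\theta(t))=O(\log t)$ for least squares in all our models [18]. The eluder dimension is used there to turn such a bound into a regret bound, and Lemma 1 adapts the pigeonhole argument of [18]. Under heavy tails, Theorem 1 shows that a quantity of this kind already determines the estimation error. Ye et al. [21] handle heavy-tailed rewards by replacing least squares with a robust estimator. Theorem 2 identifies the models in which ordinary least squares loses a power of $t$.

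### 5.4. Probabilities of large deviations

For a sample mean, the rate $x^{1-\gamma}$ is that of Baum and Katz [1], and the proof of Lemma 2 uses truncation in the manner of Fuk and Nagaev [8]. By Theorem 1, a nonlinear model satisfies $\Pi(T,x)\le Cx^{1-\gamma}$ for all $T$ and all $x\ge C\log T$ *if and only if* $W_\gamma(\infty)<\infty$. For necessity, take $x=\sqrt T$ in part (i).

## 6. Illustrations

In both examples, normalizing the unit of demand multiplies $g$ by a constant and affects no exponent.

### 6.1. One product, kinked demand

Let $\mathcal P=[1,5]$, $v\equiv1$, and

$$f(p,\theta)=\theta_1-\theta_2p-\theta_3(p-\theta_4)_+,$$

with $\Theta=[20,40]\times[0,2]^2\times[1,5]$ and $\theta^{(0)}=(30,1,1,3)$. Demand is Lipschitz in the price, so $q\le3$.

For small $h$ and $1\le j\le1/h$, take $p^j=1+jh$ and $\theta^j=(30,1,1,1+(j-1)h)$. Then $g(p^i,\theta^j)=0$ for $i<j$, and all gaps equal the same constant multiple $a$ of $h$. Repeating each pair $\lfloor a^{-2}\rfloor$ times gives an elusive sequence. Hence $N(a)\ge ca^{-3}$, and $q=3$.

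With more than three moments, any dispersion that outgrows $\log t$ therefore gives strong consistency.

To see what happens with fewer moments, restrict prices to $[1,2]\cup\{4,5\}$. The same argument gives $q=3$. For $|\theta_4-3|\le1/2$, each $f(p,\cdot)$ is now a polynomial, so this part of the model has critical moment 2.

The prices $1,2,4,5$ identify $\theta^{(0)}$. Indeed, the three chords of the true curve between them have different slopes. Any matching curve therefore has its kink in $(2,4)$, and both of its lines are then determined. Prescribe each of these prices a number of times of order $t^\alpha$ in the first $t$ periods. By compactness, $\Lambda_t(\rho)\ge c_\rho t^\alpha$ for large $t$.

Now let the noise be Student's $t$ with $\gamma\in(2,3)$ degrees of freedom, and let $0<\alpha<(3-\gamma)/(2\gamma)$. By Corollary 1(ii), the remaining prices can be fixed in advance so that least squares almost surely fails to converge to $\theta^{(0)}$, despite polynomial dispersion.

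### 6.2. Several products, smooth demand

Let $n=d$, $\mathcal P=\Theta=[1,4]^d$ and $\theta^{(0)}=(2,\dots,2)$. For $l\ge1$, choose cubes of side $2^{-l}$ in $[3,4]^d$ with disjoint interiors. Cut the $l$-th cube into cells of side $h_l=2^{-l^2}$, and let $\mathcal C_l$ be the set of their centers. Then $|\mathcal C_l|=h_l^{-d+o(1)}$.

Take a smooth $\varphi\ge0$ supported in $(-\frac12,\frac12)^d$ with $\varphi(0)=1$, and put

$$F(p,\theta)=\sum_l\sum_{u\in\mathcal C_l}h_l^s\,\varphi\Big(\frac{p-u}{h_l}\Big)\varphi\Big(\frac{\theta-u}{h_l}\Big).$$

The summands have disjoint supports and are bounded in $C^s$, so $F$ is of class $C^s$. Let $\mathbf 1=(1,\dots,1)$, and take a smooth $\omega\ge0$ that vanishes on $[3,4]^d$ and has $\omega(\mathbf 1)=1$. Set

$$f(p,\theta)=\omega(p)\theta+(1+F(p,\theta))\mathbf 1.$$

The pairs $(u,u)$, $u\in\mathcal C_l$, have a common gap $a$ proportional to $h_l^s$, and $g(u',u)=0$ for distinct centers. Repeating each pair $\lfloor a^{-2}\rfloor$ times shows that $N(a)\ge a^{-2-d/s+o(1)}$ along this sequence of gaps. Thus $q=2+d/s$. Adding dummy coordinates gives $q=2+\min(n,d)/s$ for any $n$ and $d$.

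The model is linear near $\theta^{(0)}$, and the price $\mathbf 1$ identifies $\theta$. As in §6.1, the MQLE can therefore be inconsistent under polynomial dispersion whenever $2\le\gamma<2+d/s$. The Lai–Wei assumption of "some moment above two" suffices for all infinitely smooth models, but not for all models of any given finite smoothness.

## 7. Proofs

The lemmas are proved in §7.5, independently of the other results.

### 7.1. Proofs of §3

**Proof of Proposition 1.** (i) Fix $\epsilon>0$ and let $a$ be small. Cut a cube containing $\Theta$ into at most $Ch^{-d}$ cells of side at most $h=a^{(1+\epsilon)/s}$.

Take an elusive sequence with gaps at least $a$. Classify each index $j$ by the cell containing $\theta^j$, and by a product $k$ with $|g_k(p^j,\theta^j)|\ge a/\sqrt n$. Suppose some class has $m=\lceil a^{-2-\epsilon}\rceil$ or more elements, and keep $m$ of them.

Taylor expansion at the center of the cell gives

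$$|g_k(p^i,\theta^j)-u_i^\top z_j|\le Ca^{1+\epsilon}.$$

Here $u_i$ lists the Taylor coefficients of $g_k(p^i,\cdot)$, and $z_j$ lists the corresponding monomials evaluated at $\theta^j$. Their norms and dimension are bounded independently of $a$. For small $a$,

$$|u_j^\top z_j|\ge\frac a{2\sqrt n},\qquad \sum_{i<j}(u_i^\top z_j)^2\le2+Cma^{2+2\epsilon}\le3.$$

Lemma 3 gives $a^{-\epsilon}\le ma^2\le C\log(1+m)$, which is false for small $a$. So every class has fewer than $m$ elements, and

$$N(a)\le Ca^{-2-\epsilon-d(1+\epsilon)/s}.$$

Let $\epsilon\downarrow0$. Finiteness of $q$ follows because Hölder functions on $\Theta$ extend to a cube with the same exponent.

(ii) Classify the indices by the cell containing $p^j$ instead, and expand $g_k(\cdot,\theta^j)$. Now $u_i$ lists monomials and $z_j$ lists coefficients. The rest is unchanged.

(iii) The quantities $|g_k(p,\beta)|$ and $|\mathbf p^\top(\beta_k-\beta_k^{(0)})|$ are within constant factors of each other. For each product, apply Lemma 3 with $u_j=\mathbf p^j$ and $z_j=\beta^j_k-\beta_k^{(0)}$. An elusive sequence of length $m$ with gaps at least $a$ then satisfies $ma^2\le C\log(1+m)$. Hence $N(a)\le a^{-2-o(1)}$. ∎

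**Proof of Proposition 2.** The function $N$ is nonincreasing, and finite by the preceding proof. Grouping the gaps dyadically gives

$$\sup_{a\le1}a^\gamma N(a)\le W_\gamma(\infty)\le\sum_{l\ge1}2^{-(l-1)\gamma}N(2^{-l}).$$

This proves the first two assertions. The third follows from Hölder's inequality, which gives $W_\gamma(m)\le\lceil m\rceil^{1-\gamma/q'}W_{q'}(\infty)^{\gamma/q'}$. ∎

### 7.2. Proofs of §4.1

**Proof of Theorem 1.** (ii) Take $\psi=\underline v\,\xi$ and $\mu=1$. By (3) and (4), $G_t(\theta)\ge0$ implies $M_t(\theta)\ge\delta\Delta_t(\theta)$ with $\delta=\underline v/(2\bar v)$. Apply Lemma 2(ii).

(i) Put $R=\bar v/\underline v$, $b=\lceil4R^2x\rceil$ and $m=\lfloor T/(5b)\rfloor$. If $c$ is small, then $m\ge1$ and $T/x\le50R^2m$.

Take an elusive sequence attaining $W_\gamma(m)$, and delete all pairs with $a_j<1/(2\sqrt m)$. They contribute at most $m(4m)^{-\gamma/2}\le1/4$. The remaining sequence therefore has $\sum_ja_j^\gamma\ge\frac34W_\gamma(m)$.

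The policy charges $p^1$ for $b$ periods, then $p^2$ for $b$ periods, and so on. Put

$$J_j=\frac{4Rb}{a_j},\qquad \nu_j=\frac{\xi(p^j,\theta^j)}{\|\xi(p^j,\theta^j)\|},\qquad \eta_j=\min\{1,(\sigma/J_j)^\gamma\}.$$

In each period of block $j$, the noise equals $\pm J_j\nu_j$ with probability $\eta_j/2$ each, and is zero otherwise. After the first nonzero value, or after the last block, the price is frozen and the noise is zero. This process satisfies (2).

The probability that a shock occurs and has the plus sign is

$$\frac12\Big(1-\prod_j(1-\eta_j)^b\Big)\ge\frac14\min\Big\{1,b\sum_j\eta_j\Big\}\ge c\min\{1,x^{1-\gamma}W_\gamma(T/x)\}.$$

The last step uses $W_\gamma(T/x)\le\lceil50R^2\rceil W_\gamma(m)$.

Suppose this happens in block $j$. Let $t$ be the time $\ell=\lceil b/a_j^2\rceil\le4mb$ periods after the shock. Then $t\le5mb\le T$, and elusiveness gives

$$\Delta_t(\theta^j)\le b+ba_j^2+\ell a_j^2\le4b.$$

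There is only one nonzero noise term, so (3) and (4) give

$$\frac{J_j\|g(p^j,\hat\theta(t))\|}{\underline v}\ge G_t(\hat\theta(t))\ge G_t(\theta^j)\ge\frac{J_ja_j}{\bar v}-\frac{2b}{\underline v}=\frac{2b}{\underline v}.$$

Hence $\|g(p^j,\hat\theta(t))\|\ge a_j/(2R)$, and $\Delta_t(\hat\theta(t))\ge\ell a_j^2/(4R^2)\ge x$. ∎

**Proof of Theorem 2.** (i) Theorem 1(ii) gives $\mathbb P(\max_{t\le T}\bar\Delta_t\ge x)\le Cx^{1-\gamma}$ for $x\ge C\log T$. Since $\bar\Delta_t\le T$, integration over $x$ gives the bound on the mean.

Next take $T_j=2^{2^j}$ and $x_j=C\log T_j$. The resulting probabilities are summable, and $\log T_j\le2\log t$ for $t>T_{j-1}$. The Borel–Cantelli lemma gives the almost sure bound.

(ii) Define

$$\zeta(\alpha)=\frac1\gamma-\frac{1-\alpha}q.$$

This affine function has slope $1/q\in(0,1)$ and fixed point $\kappa$. It suffices to treat $\kappa<\alpha<1$, in which case $\zeta(\alpha)<\alpha$. For $x=T^\alpha$ and $q'>q$ close to $q$, Proposition 2 gives

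$$(K/x)^{\gamma-1}=x^{1-\gamma}W_\gamma(T/x)\le CT^{1-\gamma\alpha-\gamma(1-\alpha)/q'}=CT^{-\epsilon}$$

with $\epsilon>0$. Theorem 1(ii) therefore applies for large $T$. Use the Borel–Cantelli lemma along $T=2^j$.

(iii) Choose exponents with

$$\alpha<\alpha_1<\zeta(\alpha_1)<\alpha_2<\alpha_3<\kappa.$$

We show that parameters with error at most $t^{\alpha_1}$ have $G_t=O(t^{\alpha_2})$, whereas $\max G_t$ reaches order $t^{\alpha_3}$ infinitely often.

*Step 1: parameters with small error.* The noise satisfies (2) with exponent $\gamma'=2$, and with every $\gamma'\in[2,\gamma)$. Choose such a $\gamma'$, and a $q'>q$, so that

$$\zeta':=1/\gamma'-(1-\alpha_1)/q'<\alpha_2.$$

Put $y=T^{\alpha_1}$, $z=T^{\alpha_2}$ and $K=zT^{-\epsilon}$. For small $\epsilon>0$ and large $T$, we have $K\ge1$ and

$$yW_{\gamma'}(T/y)\le CT^{\gamma'\zeta'}\le zK^{\gamma'-1}.$$

Lemma 2(i), with $\psi=\underline v\,\xi$ and $\mu=\delta=1$, gives a probability bound $CT^{-\epsilon(\gamma'-1)}$. By the Borel–Cantelli lemma along $T=2^j$, under any policy,

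$$\max\{G_t(\theta):\Delta_t(\theta)\le t^{\alpha_1}\}=O(t^{\alpha_2})\quad\text{a.s.} \tag{7}$$

*Step 2: the prices.* Since $\alpha_3<\zeta(\alpha_3)$, there is a $q''\in(2,q)$ with $\alpha_3+(1-\alpha_3)/q''<1/\gamma$. By the definition of $q$, there are arbitrarily small $a$ for which some elusive sequence of length $m=\lceil a^{-q''}\rceil$ has all gaps at least $a$.

For such $a$, put $b=\lceil m^{\alpha_3/(1-\alpha_3)}\rceil$ and $T=mb$. Then $T^{\alpha_3}\le b\le2T^{\alpha_3}$ and $1/a\le T^{(1-\alpha_3)/q''}$. The tail assumption therefore gives, for every fixed $C$,

$$T\,\mathbb P(|Z|\ge Cb/a)\to\infty\quad\text{as }a\downarrow0. \tag{8}$$

Choose a sequence of such values of $a$, with associated numbers $b_l$ and $T_l$, and put $T_0=0$. Since $\alpha<\alpha_3$, we can let $a$ decrease so fast that

$$T_{l-1}+|I\cap[1,T_l]|\le b_l\le T_l/2.$$

Stage $l$ consists of the periods in $S_l=(T_{l-1},T_l]\setminus I$, so $|S_l|\ge T_l/2$. In period $t\in S_l$, let $j=\lceil t/b_l\rceil$, charge the price $p^j$ of the $l$-th elusive sequence, and write $\vartheta_t=\theta^j$.

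The earlier blocks, the current block, and the periods outside $S_l$ each contribute at most $b_l$ to $\Delta_t(\vartheta_t)$. Thus $\Delta_t(\vartheta_t)\le3b_l$.

*Step 3: a large gain.* For $t\in S_l$, put $X_t=e_t^\top\xi(p(t),\vartheta_t)$, and let $H_l=(1+3/(2\underline v))b_l$. The $X_t$ are independent. Each is a linear combination of $Z_{1t},\dots,Z_{nt}$ with some coefficient of size at least $ca$. By symmetry,

$$\mathbb P(|X_t|\ge H_l)\ge\tfrac12\mathbb P(|Z|\ge Cb_l/a).$$

By (8), the first time $\tau_l\in S_l$ with $|X_t|\ge H_l$ exists with probability tending to one.

The event $\{\tau_l=t\}$ and the law of the noise are invariant under changing the sign of $e_t$. They are also invariant under changing the signs of $e_1,\dots,e_{t-1}$ together. So, conditionally on $\{\tau_l=t\}$, with probability at least $1/4$ we have both

$$X_t\ge H_l\quad\text{and}\quad\sum_{i<t}e_i^\top\xi(p(i),\vartheta_t)\ge0.$$

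In that case (3) and (4) give $G_t(\vartheta_t)\ge b_l\ge t^{\alpha_3}$. By Fatou's lemma, the event

$$\Big\{\limsup_{t\to\infty} t^{-\alpha_3}\max_\theta G_t(\theta)\ge1\Big\}$$

has probability at least $1/4$. Prices are deterministic, so altering finitely many $e_i$ changes $\max_\theta G_t(\theta)$ by an amount bounded in $t$. By Kolmogorov's zero–one law, the event has probability one.

Comparison with (7) shows that a.s. $\Delta_t(\hat\theta(t))>t^{\alpha_1}$ infinitely often. ∎

**Proof of Corollary 1.** (i) If $\|\hat\theta(t)-\theta^{(0)}\|\ge\rho$, then $\Lambda_t(\rho)\le\bar\Delta_t$. Apply Theorem 2(i) and (ii).

(ii) Apply Theorem 2(ii) to the restricted model, with $\gamma=q=2$. Almost surely, the parameters $\theta\in\Theta'$ with $G_t(\theta)\ge0$ satisfy $\Delta_t(\theta)=O(t^\alpha)$ uniformly. By Theorem 2(iii), $\hat\theta(t)$ cannot eventually remain in $\Theta'$. ∎

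### 7.3. Proofs of §4.2

**Proof of Theorem 3.** Write $u_k=\beta_k-\beta_k^{(0)}$ and $\chi_k(p,\beta)=\phi_k(\mathbf p^\top\beta_k)\,\mathbf p^\top u_k$. The numbers $\chi_k$, $g_k$ and $\mathbf p^\top u_k$ have the same sign and are within constant factors of each other. In particular, $\Delta_t(\beta)$ is comparable to $\sum_ku_k^\top P(t)u_k$. The definition of $\mathcal R_t$ gives, for some $c_0>0$,

$$c_0\Delta_t(\beta)\le\sum_{i\le t}e_i^\top\chi(p(i),\beta)\qquad(\beta\in\mathcal R_t). \tag{9}$$

(ii) By Propositions 1 and 2, $W_\gamma(\infty)<\infty$. Lemma 2(ii), applied to a multiple of $\chi$ with $\mu=1$ and constant $K$, gives the tail bound. The almost sure bound follows as in Theorem 2(i).

(i) Here $W_2$ may be unbounded, so we separate the linear part of $\chi$:

$$\chi_k(p,\beta)=\phi_k(\mathbf p^\top\beta_k^{(0)})\,\mathbf p^\top u_k+\psi_k(p,\beta).$$

Since $\phi_k$ is Lipschitz, $\|\psi\|\le C\|g\|^2$. Put

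$$X=\max_{t\le T}\max_{\beta\in\Theta}\Big(\sum_{i\le t}e_i^\top\psi(p(i),\beta)-\frac{c_0}4\Delta_t(\beta)\Big)\ge0.$$

Apply Lemma 2(ii) to a multiple of $\psi$, with $\mu=\gamma=2$ and $K=W_4(\infty)<\infty$. It gives $\mathbb P(X\ge x)\le C/x$ for $x\ge C\log T$. Therefore $\mathbb E\min\{X,T\}\le C\log T$.

For the linear part, let $V_t$ be the identity matrix plus $P(t)$, and put

$$S_{kt}=\sum_{i\le t}\phi_k(\mathbf p(i)^\top\beta_k^{(0)})\,e_{ki}\,\mathbf p(i),\qquad U_t=\sum_kS_{kt}^\top V_t^{-1}S_{kt}.$$

The matrix $V_t$ is predictable and $V_t^{-1}\preceq V_{t-1}^{-1}$. Also, $\mathbf p(t)^\top V_t^{-1}\mathbf p(t)=1-\det V_{t-1}/\det V_t$. Hence

$$\mathbb E_{t-1}U_t\le U_{t-1}+C\,\mathbf p(t)^\top V_t^{-1}\mathbf p(t)\le U_{t-1}+C\log\frac{\det V_t}{\det V_{t-1}}.$$

It follows that $\mathbb EU_\tau\le C\log T$ for every stopping time $\tau\le T$. In particular, $\mathbb EU_T\le C\log T$ and $\mathbb P(\max_{t\le T}U_t\ge x)\le C\log(T)/x$.

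By the Cauchy–Schwarz inequality and the boundedness of $\Theta$,

$$\sum_ku_k^\top S_{kt}\le C(1+\Delta_t(\beta))^{1/2}U_t^{1/2}\le\frac{c_0}4(1+\Delta_t(\beta))+CU_t.$$

Substitute both parts into (9) and use $\Delta_t\le T$. This gives

$$\mathcal E_t\le C(1+U_t+\min\{X,T\})\qquad(t\le T),$$

and both assertions follow. ∎

**Proof of Corollary 2.** Suppose $\lambda_{\min}(t)\ge L(t)$ for $t\ge t_0$, with $L$ nondecreasing. For such $t$,

$$\mathbb P(T_\rho\ge t)\le\sum_{j\ge0}\mathbb P\Big(\max_{i\le2^{j+1}t}\mathcal E_i\ge\rho^2L(2^jt)\Big). \tag{10}$$

For $L(t)=ct^\alpha$, Theorem 3 shows that the right side is $O(t^{-\alpha(\gamma-1)}\log t)$. ∎

### 7.4. Proofs of §4.3

**Proof of Theorem 4.** The mixed second derivatives of $r$ are bounded. Hence $p\mapsto r(p,\theta)-r(p,\theta^{(0)})$ is Lipschitz with constant $C\|\theta-\theta^{(0)}\|$. Since $p^*(\theta)$ is optimal for $\theta$,

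$$r(p_{\rm opt},\theta^{(0)})-r(p^*(\theta),\theta^{(0)})\le C\|\theta-\theta^{(0)}\|\,\|p^*(\theta)-p_{\rm opt}\|.$$

Together with (6), this shows that both the left side and $\|p^*(\theta)-p_{\rm opt}\|^2$ are at most $C\|\theta-\theta^{(0)}\|^2$. Note also that $\sum_{2\le t\le T}\log t/L(t)=O(L(T))$.

(i) By (10) and Theorem 3(i), $\mathbb P(T_\rho\ge t)=O(\log t/L(t))$. Thus $\mathbb E\min\{T_\rho,T\}=O(L(T))$, and the periods $t\le C_0(1+T_\rho)$ contribute $O(L(T))$ to the regret.

Since $p_{\rm opt}$ is interior, the loss in any later period is at most

$$C\|p(t)-p_{\rm opt}\|^2\le C\|p(t)-p^*(\hat\beta(t-1))\|^2+C\max_{\beta\in\mathcal R_{t-1}}\|\beta-\beta^{(0)}\|^2.$$

Sum over $t$, and use the hypothesis and (5).

(ii) The test periods cost $O(L(T))$. For large $t$, they ensure $\Delta_t(\theta)\ge cL(t)\|\theta-\theta^{(0)}\|^2$ on $\Theta$. Theorem 2(i) or Theorem 3(i) then gives

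$$\mathbb E\|\hat\theta(t)-\theta^{(0)}\|^2=O(\log t/L(t)).$$

The other periods therefore also cost $O(L(T))$. ∎

### 7.5. Proofs of §4.4

**Proof of Lemma 1.** Let $\theta_t$ attain the maximum in the definition of $w_t(y)$. We assign the periods, in order, to $\lceil y\rceil$ groups. Since $\Delta_{t-1}(\theta_t)\le y$, the current members $i$ of some group satisfy $\sum_i\|g(p(i),\theta_t)\|^2\le1$. Put $t$ in that group.

In each group, the pairs $(p(t),\theta_t)$ form an elusive sequence. Cut the groups into pieces of length at most $\lceil T/y\rceil$. This requires at most $\lceil y\rceil+y\le3y$ pieces, and each contributes at most $W_\gamma(T/y)$. ∎

**Proof of Lemma 2.** We use two inequalities for a martingale difference sequence $(X_i)$.

Freedman's inequality [7, Theorem 1.6] states that if $|X_i|\le b$ and $\sum_i\mathbb E_{i-1}X_i^2\le V$, then for $a>0$,

$$\mathbb P\Big(\max_t\sum_{i\le t}X_i\ge a\Big)\le\exp\Big(-\frac V{b^2}H\Big(\frac{ab}V\Big)\Big)\le\exp\Big(-\frac a{2b}\log\Big(1+\frac{ab}V\Big)\Big). \tag{11}$$

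Here $H(u)=(1+u)\log(1+u)-u\ge\frac u2\log(1+u)$.

Rosenthal's inequality [9, Theorem 2.12] states that for $\nu\ge2$,

$$\mathbb E\Big|\sum_iX_i\Big|^\nu\le C_\nu\Big[\mathbb E\Big(\sum_i\mathbb E_{i-1}X_i^2\Big)^{\nu/2}+\sum_i\mathbb E|X_i|^\nu\Big]. \tag{12}$$

(i) We may assume $z\ge K$, since otherwise the bound is trivial.

*Step 1: discretization.* By Hölder continuity, there is a set $\Theta_T\subset\Theta$ of at most $T^{C_1}$ points with the following property. Each $\theta\in\Theta$ has a $\theta'\in\Theta_T$ at which $g$ and $\psi$ differ from their values at $\theta$ by at most $1/T$, uniformly in $p$.

If $t\le T$ and $\Delta_t(\theta)\le y$, then $\Delta_t(\theta')\le(\sqrt y+1)^2\le4y$. Moreover,

$$|M_t(\theta)-M_t(\theta')|\le T^{-1}\sum_{i\le T}\|e_i\|.$$

The right side exceeds $z/4$ with probability at most $(4\sigma/z)^\gamma\le C(K/z)^{\gamma-1}$.

*Step 2: truncation along the envelope.* Put $u_i=w_i(4y)^\mu$ and $Y_i=u_i\|e_i\|$. Lemma 1 and the hypothesis give, almost surely,

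$$\sum_{i\le T}\mathbb E_{i-1}Y_i^\gamma\le12\sigma^\gamma yW_{\mu\gamma}(T/y)\le C_2zK^{\gamma-1}, \tag{13}$$

where $C_2=12\sigma^\gamma/\delta$. Let $A=\max\{1,8C_2,16\sigma^2/\delta\}$, and define

$$O_i=Y_i\mathbf 1_{Y_i>AK},\qquad e_i'=e_i\mathbf 1_{Y_i\le AK}-\mathbb E_{i-1}[e_i\mathbf 1_{Y_i\le AK}].$$

By (13), $\sum_{i\le T}\mathbb E_{i-1}O_i\le C_2A^{1-\gamma}z\le z/8$. For $\theta'\in\Theta_T$, define the martingale

$$M'_t(\theta')=\sum_{i\le t}e_i'^\top\psi(p(i),\theta')\,\mathbf 1_{\Delta_i(\theta')\le4y}.$$

If $\Delta_t(\theta')\le4y$, then $\|\psi(p(i),\theta')\|\le u_i$ for all $i\le t$. Since $\mathbb E_{i-1}e_i=0$, we also have $u_i\|e_i-e_i'\|\le O_i+\mathbb E_{i-1}O_i$. Therefore

$$M_t(\theta')\le M'_t(\theta')+\sum_{i\le T}O_i+z/8. \tag{14}$$

The sum of the $O_i$ does not depend on $\theta'$, so it will need no union bound.

*Step 3: the truncated part.* The increments of $M'(\theta')$ are bounded by $2AK$. Since $\|\psi\|\le\|g\|$, their conditional variances sum to at most $4\sigma^2y\le4\sigma^2z/\delta$. By (11) and the choice of $A$,

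$$\mathbb P\Big(\max_{\theta'\in\Theta_T}\max_{t\le T}M'_t(\theta')\ge\frac z4\Big)\le T^{C_1}\exp\Big(-\frac{z\log(2K)}{16AK}\Big).$$

If $z\ge32AC_1K\log T/\log(2K)$, this is at most $2^{-z/(32AK)}\le C(K/z)^{\gamma-1}$.

*Step 4: the large values.* By (13), $\mathbb P(\max_{i\le T}O_i>z)\le C_2(K/z)^{\gamma-1}$. Put $O_i'=\min\{O_i,z\}$ and $\nu=2\gamma-2\ge\gamma$. Again by (13),

$$\sum_{i\le T}\mathbb E_{i-1}(O_i')^2\le(AK)^{2-\gamma}C_2zK^{\gamma-1}\le C_2zK,\qquad \sum_{i\le T}\mathbb E(O_i')^\nu\le C_2(zK)^{\gamma-1}.$$

Thus (12) and Markov's inequality give

$$\mathbb P\Big(\sum_{i\le T}(O_i'-\mathbb E_{i-1}O_i')>\frac z8\Big)\le\frac{C(zK)^{\gamma-1}}{z^{2\gamma-2}}=C(K/z)^{\gamma-1}.$$

Outside these two events, $\sum_{i\le T}O_i\le z/4$.

Outside the exceptional events of Steps 1, 3 and 4, inequality (14) shows that $\Delta_t(\theta)\le y$ implies $M_t(\theta)\le7z/8$. This proves (i).

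(ii) Suppose $M_t(\theta)\ge\delta\max\{x,\Delta_t(\theta)\}$. Then for some $j\ge1$, the number $y=2^jx$ satisfies $\Delta_t(\theta)\le y$ and $M_t(\theta)\ge\delta y/2$. Apply (i) with $\delta/2$ in place of $\delta$ and $z=\delta y/2$. Its hypotheses hold because $W_{\mu\gamma}(T/y)\le W_{\mu\gamma}(T/x)\le K^{\gamma-1}$. The resulting bounds form a geometric series with sum at most $C(K/x)^{\gamma-1}$. ∎

**Proof of Lemma 3.** Let $V_j$ be the identity matrix plus $\sum_{i<j}u_iu_i^\top$, and put $s_j=u_j^\top V_j^{-1}u_j\le A^2$. Then

$$(u_j^\top z_j)^2\le s_j\,z_j^\top V_jz_j\le2A^2s_j\le2A^2(1+A^2)\log(1+s_j).$$

Finally, $\sum_j\log(1+s_j)=\log\det V_{m+1}\le k\log(1+mA^2)$. ∎

## References

[1] Baum LE, Katz M (1965) Convergence rates in the law of large numbers. *Trans. Amer. Math. Soc.* 120(1):108–123.

[2] Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4):965–980.

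[3] Chang YI (1999) Strong consistency of maximum quasi-likelihood estimate in generalized linear models via a last time. *Statist. Probab. Lett.* 45(3):237–246.

[4] Chen K, Hu I, Ying Z (1999) Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Ann. Statist.* 27(4):1155–1163.

[5] den Boer AV (2014) Dynamic pricing with multiple products and partially specified demand distribution. *Math. Oper. Res.* 39(3):863–888.

[6] den Boer AV, Zwart B (2014) Mean square convergence rates for maximum quasi-likelihood estimators. *Stochastic Systems* 4(2):375–403.

[7] Freedman DA (1975) On tail probabilities for martingales. *Ann. Probab.* 3(1):100–118.

[8] Fuk DK, Nagaev SV (1971) Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16(4):643–660.

[9] Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic Press, New York).

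[10] Han Q, Wellner JA (2019) Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47(4):2286–2319.

[11] Jacob C (2010) Conditional least squares estimation in nonstationary nonlinear stochastic regression models. *Ann. Statist.* 38(1):566–597.

[12] Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62(5):1142–1167.

[13] Kuchibhotla AK, Patra RK (2022) On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* 50(1):277–302.

[14] Lai TL (1994) Asymptotic properties of nonlinear least squares estimates in stochastic regression models. *Ann. Statist.* 22(4):1917–1930.

[15] Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10(1):154–166.

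[16] Li H (2026) Adaptive control for general nonlinear stochastic systems. Preprint, arXiv:2610.35182.

[17] Pronzato L (2009) Asymptotic properties of nonlinear estimates in stochastic models with finite design space. *Statist. Probab. Lett.* 79(21):2307–2313.

[18] Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems* 26.

[19] Skouras K (2000) Strong consistency in nonlinear stochastic regression models. *Ann. Statist.* 28(3):871–879.

[20] Wedderburn RWM (1974) Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* 61(3):439–447.

[21] Ye C, Jin Y, Agarwal A, Zhang T (2025) Catoni contextual bandits are robust to heavy-tailed rewards. Preprint, arXiv:2502.02486.

[22] Yin C, Zhang H, Zhao L (2008) Rate of strong consistency of maximum quasi-likelihood estimator in multivariate generalized linear models. *Comm. Statist. Theory Methods* 37(19):3115–3123.
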